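# Worst-case rates of an inexact operator splitting method for general mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem's inexact splitting method accepts a step when its squared error is below the sum of two earlier tolerances, due to Li and Bnouhachem and to Ge, Qian and Han. We ask whether adding the second tolerance slows the method down in the worst case. This is taken over all solvable $h$-monotone problems in real Hilbert spaces and all iterates that pass the test. Let $\beta$ be the relaxation factor, $\varrho$ the tolerance and $c=2\varrho/(2-\beta)\in(0,1)$. With the first tolerance alone, the worst-case squared residual has exact order $k^{a_0-1}$, where $a_0=(1-\sqrt{1-c^2})/(1+\sqrt{1-c^2})$. Adding the second leaves this exponent unchanged if and only if $c\ge4/5$. For $c<4/5$ we enclose the new exponent between explicit bounds, but do not determine it. For every $c\in(0,1)$, the test admits unbounded iterates in infinite dimension.

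*Keywords:* General mixed variational inequalities, operator splitting, inexact methods, convergence rate, lower bounds.

*2010 MSC:* 65K10, 47H05, 90C33.

## 1. Introduction

Implicit methods for variational inequalities solve a nonlinear equation at each step, so their cost depends on the accuracy demanded of that solution. Let $H$ be a real Hilbert space, let $F,h:H\to H$, and let $\varphi:H\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. The general mixed variational inequality asks for $u^*\in H$ with
$$\langle F(u^*),h(v)-h(u^*)\rangle+\varphi(h(v))-\varphi(h(u^*))\ge0,\qquad\forall v\in H.\tag{1}$$
Two special cases matter here.

- For $h=I$ and $\varphi$ the indicator of a closed convex set, (1) is the classical variational inequality.
- For $h=I$ and $\varphi=0$, it is the equation $F(u)=0$. All our examples are of this kind.

For any $\alpha>0$, the solutions of (1) are the zeros of the residual
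$$g(u,\alpha):=h(u)-(I+\alpha\partial\varphi)^{-1}[h(u)-\alpha F(u)].\tag{2}$$
Given $\beta\in(0,2)$, the Douglas–Peaceman–Rachford–Varga method takes for $u^{k+1}$ an approximate zero of
$$\Lambda_k(u):=h(u)+\alpha_kF(u)-h(u^k)-\alpha_kF(u^k)+\beta g(u^k,\alpha_k).\tag{3}$$

The accuracy criteria of He, Liao and Wang [9], Zeng and Yao [14] and Bnouhachem [4] use tolerances that tend to zero. Three later criteria allow a constant tolerance $\varrho$. They have the form
$$\begin{aligned}\|\Lambda_k(u^{k+1})\|^2\le{}&p\,\|g(u^{k+1},\alpha_k)-g(u^k,\alpha_k)\|^2\\&+q\,\alpha_k\langle F(u^{k+1})-F(u^k),h(u^{k+1})-h(u^k)\rangle.\end{aligned}\tag{4}$$
Li and Bnouhachem [11] take $(p,q)=(\varrho^2,0)$ with $\varrho<(2-\beta)/2$. Ge, Qian and Han [8] take $(0,\varrho)$ with $\varrho<2-\beta$. Bnouhachem [5] adds the two and takes $(\varrho^2,\varrho)$ with $\varrho<(2-\beta)/2$. His method is posed in Hilbert space, but its convergence theorem is finite-dimensional and gives no rate.

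For exact steps the squared residual is $O(1/k)$, and this exponent is sharp; see He and Yuan [10] and Davis and Yin [7]. The rate survives errors that satisfy a weighted summability condition [7, 12]. Constant relative errors are treated by Alves and Geremia [1] and Svaiter [13], whose methods contain an extragradient-type correction. These results do not cover (4), and we know of no earlier dimension-free rate for it under monotonicity alone.

In this paper we ask: *does adding the two tolerances cost anything in the rate?* Put $c=2\varrho/(2-\beta)\in(0,1)$ and
$$a_0=\frac{1-\sqrt{1-c^2}}{1+\sqrt{1-c^2}}.\tag{5}$$
For solvable $h$-monotone problems, we prove the following.

- Under the criterion of [11], the worst-case squared residual has exact order $k^{a_0-1}$. The tolerance therefore changes the exponent of the rate. In infinite dimension, $\|u^k\|^2$ can grow like $k^{a_0}$.
- The criterion of [5] has the same exact order when $c\ge4/5$, and a strictly worse exponent when $c<4/5$.
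- As $c\to0$, the loss in the exponent is asymptotic to $c/4$ for [5], against $c^2/4$ for [11].

The experiments in [5] use $\beta=1.5$ and $\varrho=0.2$, which is exactly the threshold $c=4/5$. There the worst-case residual has order $k^{-3/8}$. Our lower bounds concern all iterates accepted by (4). We do not claim that a particular inner solver produces them.

## 2. Preliminaries

As in [5], we assume throughout that $h$ is a homeomorphism, that $F$ is continuous and $h$-monotone, i.e.
$$\langle F(u)-F(v),h(u)-h(v)\rangle\ge0,\qquad\forall u,v\in H,$$
and that (1) has a solution $u^*$. Set
$$z(u,\alpha):=h(u)-h(u^*)+\alpha[F(u)-F(u^*)].$$
By $h$-monotonicity, $\|h(u)-h(u^*)\|$ and $\alpha\|F(u)-F(u^*)\|$ are both at most $\|z(u,\alpha)\|$. Definition (2) is equivalent to
$$\alpha^{-1}g(u,\alpha)-F(u)\in\partial\varphi\big(h(u)-g(u,\alpha)\big).\tag{6}$$

**Lemma 2.1.** (cf. [5, Lemma 3.2]) *Let $\Delta g,\Delta h,\Delta F$ be the differences of $g(\cdot,\alpha),h,F$ between two points. Then*
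$$\|\Delta g\|^2+\alpha\langle\Delta F,\Delta h\rangle\le\langle\Delta g,\Delta h+\alpha\Delta F\rangle.\tag{7}$$
*In particular, $\|g(u,\alpha)\|^2\le\langle g(u,\alpha),z(u,\alpha)\rangle$ and $\|g(u,\alpha)\|\le\|z(u,\alpha)\|$.*

**Proof:** By (6) and the monotonicity of $\partial\varphi$, we have $\langle\Delta g-\alpha\Delta F,\Delta h-\Delta g\rangle\ge0$, which is (7). For the last assertions take the points $u$ and $u^*$. □

**Lemma 2.2.** *If $\alpha,\alpha'>0$ and $|\alpha'/\alpha-1|\le\nu$, then*
$$\|g(u,\alpha')-g(u,\alpha)\|\le\nu\|g(u,\alpha)\|,\qquad\|z(u,\alpha')-z(u,\alpha)\|\le\nu\|z(u,\alpha)\|.$$

**Proof:** Write $g,g'$ for the two residuals. By (6), $\langle g/\alpha-g'/\alpha',g'-g\rangle\ge0$. Hence $\|g'-g\|^2\le(\alpha'/\alpha-1)\langle g,g'-g\rangle$, which gives the first bound. The second follows from $\alpha\|F(u)-F(u^*)\|\le\|z(u,\alpha)\|$. □

**Lemma 2.3.** ([6, Chapter II]) *Let $G\subset H\times H$ be a monotone set and $\eta>0$. There is a monotone, $1/\eta$-Lipschitz map $F:H\to H$ with $F(x+\eta y)=y$ for all $(x,y)\in G$, namely the Yosida approximation of a maximal monotone extension of $G$.*

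We write $A_k\asymp B_k$ when $A_k/B_k$ stays between two positive constants.

## 3. The method

We treat the three criteria together. Put $\omega:=(2-\beta)/2$ and, for $0\le p<\omega^2$,
$$\kappa:=\sqrt{\omega^2-p},\qquad\sigma_\pm:=\omega\pm\kappa,\qquad\sigma:=\max\{\sigma_-,q/2\},\qquad a:=\frac{\sigma}{\sigma_+}.\tag{8}$$
Thus $\sigma_\pm$ are the roots of $s^2-2\omega s+p$, and $0\le\sigma_-<1$.

**Algorithm 3.1.**

*Step 0.* Choose $\beta\in(0,2)$, $0\le p<\omega^2$ and $0\le q<2\sigma_+$, with $(p,q)\ne(0,0)$. Choose $u^0\in H$, $\alpha_0>0$ and numbers $\nu_k\ge0$ with $D_\nu:=\prod_{k\ge0}(1+\nu_k)<\infty$. Set $k=0$.

*Step 1.* Take any $u^{k+1}$ that satisfies (4).

*Step 2.* Take any $\alpha_{k+1}\in[\alpha_k/(1+\nu_k),(1+\nu_k)\alpha_k]$, increase $k$ by one, and return to Step 1.

**Remark 3.1.** Step 0 gives $0<a<1$. Both terms on the right of (4) are nonnegative, so variable tolerances $\varrho_k\le\varrho$ are covered.

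The analysis measures the distance to $u^*$ by the shifted vector
$$w(u,\alpha):=z(u,\alpha)-\sigma_-\,g(u,\alpha).$$
Let $L:=(1+\sigma_-)/(1-\sigma_-)$.

**Lemma 3.2.** *At every $(u,\alpha)$ we have $(1-\sigma_-)\|z\|\le\|w\|\le\|z\|$ and*
$$\|w-\beta g\|^2\le\|w\|^2-2\kappa\beta\|g\|^2.\tag{9}$$
*Moreover, replacing $\alpha_k$ by $\alpha_{k+1}$ multiplies each of $\|w\|$ and $\|g\|$ by at most $(1+\nu_k)^L$.*

**Proof:** Lemma 2.1 gives $\|w\|\ge(1-\sigma_-)\|z\|$ and $\|w\|^2\le\|z\|^2-\sigma_-(2-\sigma_-)\|g\|^2$. It also gives $\langle g,w\rangle\ge(1-\sigma_-)\|g\|^2$, and (9) follows because $2-2\sigma_--\beta=2\kappa$.

By Lemma 2.2, changing the parameter moves $g$ by at most $\nu_k\|g\|$. It moves $w$ by at most $\nu_k(1+\sigma_-)\|z\|\le L\nu_k\|w\|$. Finally, $1+L\nu_k\le(1+\nu_k)^L$ since $L\ge1$. □

For a fixed $k$, let $g,w$ denote the values at $(u^k,\alpha_k)$, and $g_+,w_+$ those at $(u^{k+1},\alpha_k)$. Write
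$$\Lambda=\Lambda_k(u^{k+1}),\qquad d=g_+-g,\qquad m=\alpha_k\langle F(u^{k+1})-F(u^k),h(u^{k+1})-h(u^k)\rangle\ge0.$$
By (3),
$$w_+=(w-\beta g)+(\Lambda-\sigma_-d).\tag{10}$$
The next lemma refines the residual decrease in [5, Lemma 3.3].

**Lemma 3.3.** *Let $b:=2\kappa\beta/(1-a)$. Every step of Algorithm 3.1 satisfies*
$$\|\Lambda-\sigma_-d\|^2\le ab\,\big(\|g\|^2-\|g_+\|^2\big).\tag{11}$$

**Proof:** By (7) and (3), $\|d\|^2+m\le\langle d,\Lambda-\beta g\rangle$. Therefore
$$\beta\big(\|g\|^2-\|g_+\|^2\big)=-2\beta\langle g,d\rangle-\beta\|d\|^2\ge2\omega\|d\|^2+2m-2\langle d,\Lambda\rangle.\tag{12}$$
By (4), $2\sigma m\ge qm\ge\|\Lambda\|^2-p\|d\|^2$. Multiplying (12) by $\sigma$, we obtain
$$\begin{aligned}\sigma\beta\big(\|g\|^2-\|g_+\|^2\big)&\ge\|\Lambda\|^2-2\sigma\langle d,\Lambda\rangle+(2\omega\sigma-p)\|d\|^2\\&=\frac{\sigma_+-\sigma}{2\kappa}\|\Lambda-\sigma_-d\|^2+\frac{\sigma-\sigma_-}{2\kappa}\|\Lambda-\sigma_+d\|^2.\end{aligned}$$
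The equality holds because both sides are affine in $\sigma$ and agree at $\sigma=\sigma_\pm$. Drop the last term and use $\sigma/(\sigma_+-\sigma)=a/(1-a)$. □

## 4. Convergence rate of the method

We now combine (9) and (11) into one energy estimate. Define
$$E_k:=\|w(u^k,\alpha_k)\|^2+bk\,\|g(u^k,\alpha_k)\|^2.$$

**Lemma 4.1.** *For all $k\ge0$,*
$$\Big(1-\frac a{k+1}\Big)E_{k+1}\le(1+\nu_k)^{2L}E_k.$$

**Proof:** Let $t=a/(k+1)$. Apply
$$(1-t)\|X+Y\|^2\le\|X\|^2+\frac{1-t}{t}\|Y\|^2$$
to the decomposition (10). By (9) and (11),
$$(1-t)\|w_+\|^2\le\|w\|^2-(1-a)b\|g\|^2+(k+1-a)b\big(\|g\|^2-\|g_+\|^2\big).$$
Since $k+1-a=(1-t)(k+1)$, this reads
$$(1-t)\big[\|w_+\|^2+b(k+1)\|g_+\|^2\big]\le E_k.$$
The last assertion of Lemma 3.2 completes the proof. □

**Theorem 4.2.** *Let $\{u^k\}$ be generated by Algorithm 3.1, and put $R:=D_\nu^{L}\|z(u^0,\alpha_0)\|$. Then, for all $k\ge1$,*
$$\|g(u^k,\alpha_k)\|^2\le\frac{R^2}{2\kappa\beta\,k^{1-a}},\qquad\|h(u^k)-h(u^*)\|^2\le\frac{R^2\,k^a}{(1-a)(1-\sigma_-)^2}.\tag{13}$$

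**Proof:** For $j\ge2$ we have $1-a/j\ge(1-1/j)^a$. Hence $\prod_{j=1}^k(1-a/j)\ge(1-a)k^{-a}$. Since $E_0\le\|z(u^0,\alpha_0)\|^2$, Lemma 4.1 gives $E_k\le R^2k^a/(1-a)$. The second term of $E_k$ yields the first bound. The first term, with Lemma 3.2, yields the second. □

**Remark 4.3.** The range $q<2\sigma_+$ cannot be enlarged. Take $H=\mathbb R$, $h=I$, $\varphi=0$, $\alpha_k=1$, $F(u)=u/\kappa$ and $u^k=(-1)^k$. Then $\Lambda=\sigma_+d$ and $m=\kappa d^2$. As $\sigma_+^2=p+2\sigma_+\kappa$, criterion (4) holds whenever $q\ge2\sigma_+$, although the residual does not decay. For $p=0$, the range $q<2(2-\beta)$ is twice that of [8].

## 5. Worst-case examples

In the two constructions below, $h=I$, $\varphi=0$ and $\alpha_k=1$, so that $g(u,1)=F(u)$. The first shows that both exponents in (13) are attained when $q\le2\sigma_-$. Like the examples for exact steps in [7], it is built from slow rotations.

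**Theorem 5.1.** *Let $0<p<\omega^2$ and $q=0$, so that $a=\sigma_-/\sigma_+$.*

*(i) There are a separable Hilbert space, an injective skew-adjoint linear operator $F$ with $\|F\|\le1$, and a sequence satisfying (4), such that*
$$\|u^k\|^2\asymp(k+1)^a,\qquad\|g(u^k,1)\|^2\asymp(k+1)^{a-1}.\tag{14}$$

*(ii) For every $N\ge2$, there are a skew-symmetric matrix $F$ of order $O(\log^2N)$ and a sequence satisfying (4) for which (14) holds for $0\le k\le N$.*

*All implied constants depend only on $\beta$ and $p$. These sequences also satisfy (4) for every $q>0$.*

**Proof:** *Step 1: the criterion for skew operators.* Let $F$ be skew-adjoint with $\|F\|\le1$, and take $u^*=0$. Then $w=(I+(1-\sigma_-)F)u$. This change of variable is invertible, and $\|u\|\le\|w\|\le\sqrt2\|u\|$. Define the linear operator $T$ by $Tw=w-\beta Fu$. Since $\langle Fu,u\rangle=0$,
$$\|w\|^2-\|Tw\|^2=2\kappa\beta\|Fu\|^2.\tag{15}$$
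Also $m=0$, and (12) is an equality. Using $\sigma_-^2-2\omega\sigma_-=-p$, we get
$$\|\Lambda-\sigma_-d\|^2-\sigma_-\beta\big(\|g\|^2-\|g_+\|^2\big)=\|\Lambda\|^2-p\|d\|^2.$$
By (10), criterion (4) is therefore equivalent to
$$\|w_+-Tw\|^2\le\sigma_-\beta\big(\|g\|^2-\|g_+\|^2\big).\tag{16}$$

*Step 2: the sequence.* Let $B$ be Euler's beta function. Suppose that, for some $v\in H$, $C>0$ and $J\le\infty$, the numbers $M_j:=\|T^{j-1}v\|^2$ satisfy
$$|M_j-B(j,a)|\le Cj^{-5},\qquad1\le j\le J.\tag{17}$$
Put
$$t_j=\frac a{j+2},\qquad\theta_1=1,\qquad\theta_{j+1}=\frac{\theta_j}{1-t_j},\qquad w_j=\theta_jT^{j-1}v.$$
Then $w_{j+1}-Tw_j=t_jw_{j+1}$. By (15), the squared residual at $w_j$ is $\theta_j^2(M_j-M_{j+1})/(2\kappa\beta)$. Since $\sigma_-/(2\kappa)=a/(1-a)$, condition (16) for the step from $w_j$ to $w_{j+1}$ becomes
$$t_j^2\le\frac a{1-a}\Big[(1-t_j)^2\Big(\frac{M_j}{M_{j+1}}-1\Big)-\Big(1-\frac{M_{j+2}}{M_{j+1}}\Big)\Big].\tag{18}$$

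We have $B(j,a)\asymp j^{-a}$ and $B(j+1,a)/B(j,a)=j/(j+a)$. For large $j\le J-2$, (17) thus gives
$$\frac{M_j}{M_{j+1}}-1=\frac aj+O(j^{-4}),\qquad1-\frac{M_{j+2}}{M_{j+1}}=\frac a{j+1+a}+O(j^{-4}).$$
Multiply (18) by $(1-a)(j+2)^2/a^2$. Its left side becomes $1-a$. Up to $O(j^{-2})$, its right side becomes
$$\frac{(j+2-a)^2}j-\frac{(j+2)^2}{j+1+a}=1-a+\frac{(2-a)^2}j-\frac{(1-a)^2}{j+1+a}\ge1-a+\frac1j.$$
Hence (18) holds for $j_0\le j\le J-2$, where $j_0$ depends only on $a$ and $C$.

After increasing $j_0$, we also have $\theta_j\asymp j^a$, $M_j\asymp j^{-a}$ and $M_j-M_{j+1}\asymp j^{-a-1}$ in this range. The points $u^k$ corresponding to $w_{j_0+k}$ then satisfy (4) and (14) as long as $j_0+k\le J-2$.

*Step 3: proof of (i).* If $F$ is multiplication by $is$ on $\mathbb C$, then $T$ is multiplication by a number of squared modulus
$$x=1-\frac{2\kappa\beta s^2}{1+(1-\sigma_-)^2s^2}.$$
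As $s$ runs over $[0,1]$, $x$ decreases strictly from $1$ to some $x_0\in(0,1)$. Let $s(x)$ be the inverse function.

For a finite measure $\mu$ on $[x_0,1)$, regard $L^2(\mu;\mathbb C)$ as a real Hilbert space. Let $F$ be multiplication by $is(x)$ and let $v=1$. Then $F$ is injective and skew-adjoint, $\|F\|\le1$, and $M_j=\int x^{j-1}d\mu$. For $d\mu=(1-x)^{a-1}dx$,
$$|M_j-B(j,a)|\le x_0^{j-1}/a\le C_0j^{-5}$$
with a suitable $C_0$. So (17) holds with $J=\infty$.

*Step 4: proof of (ii).* We use the familiar approximation of powers by short exponential sums (cf. [3]). Take $C=C_0+1$, the corresponding $j_0$, and $J=N+j_0+2$. In the variable $\lambda=-\log x$, divide $(0,-\log x_0]$ into $O(\log J)$ intervals $(\ell,2\ell]$ and one interval $(0,\ell]$ with $\ell\le1/J$. On each, replace $\mu$ by its $r$-point Gauss rule. This rule has positive weights and interior nodes, and is exact for polynomials in $\lambda$ of degree less than $2r$.

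For $0\le n\le J$, expand $e^{-n\lambda}$ to degree $2r-1$ about the midpoint of the interval. On $(\ell,2\ell]$ the remainder is at most
$$e^{-n\ell}\frac{(n\ell/2)^{2r}}{(2r)!}\le4^{-r}.$$
On the last interval it is also at most $4^{-r}$, because $n\ell\le1$. The mass of $\mu$ is at most $1/a$, so each $M_j$ with $j\le J$ changes by at most $2\cdot4^{-r}/a$. This is below $J^{-5}$ for some $r=O(\log J)$.

Thus (17) holds for a measure with $O(\log^2N)$ atoms. Apply Step 2, and continue the sequence by exact steps after $k=N$. □

**Remark 5.2.** Lemma 4.1 of [5] states that the right side of (4), divided by $\|g(u^k,\alpha_k)\|^2$, is summable. That would force bounded iterates. Its proof, however, assumes that the residuals do not tend to zero. Without this assumption the statement fails for exact steps with $F(u)=u$ on $\mathbb R$, where the quotient is a positive constant. Theorem 5.1 does not contradict convergence in a fixed finite dimension.

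The second term of (4) vanishes for skew operators, so a different example is needed to detect it. We place the iterates along a curve with Gaussian inner products. This device is used by Bauschke and Tung [2] to construct exact firmly nonexpansive orbits that do not converge strongly.

**Theorem 5.3.** *Let $0\le p<\omega^2$ and $2\sigma_-<q<2\sigma_+$, so that $\sigma=q/2$. Put*
$$\Omega:=\kappa^2+2(\sigma-\sigma_-)(\sigma_+-\sigma),\qquad a_1:=\frac{\sigma}{\omega+\sqrt\Omega}.$$
*For every $0<\gamma<\min\{a_1,1/2\}$, there are a Lipschitz monotone map $F$ on $L^2(\mathbb R)$ with $F(0)=0$ and a sequence satisfying (4), such that*
$$\|u^k\|^2\asymp(k+1)^\gamma,\qquad\|g(u^k,1)\|^2\asymp(k+1)^{\gamma-1}.$$

**Proof:** *Step 1: constants.* Put $P=\gamma/\sqrt\Omega$ and $Q=(\omega-\sigma)P^2$. Since $|\omega-\sigma|\le\kappa\le\sqrt\Omega$, we have $2Q\le2\gamma P<P$. Consider the inequality
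$$\big(\gamma P+(\omega+\eta)P^2+\eta\big)^2+2\big(Q-(\omega+\eta)P^2\big)^2<3pP^4+q(P-2Q)P^2.\tag{19}$$
Note that $\Omega=\omega^2-3p+4\omega\sigma-2\sigma^2$. At $\eta=0$, the left side of (19) minus the right side equals
$$P^2\big[\gamma^2+2(\gamma\omega-\sigma)P+\Omega P^2\big]=2P^3\big[\gamma(\omega+\sqrt\Omega)-\sigma\big]<0.$$
We may therefore fix $\eta>0$ for which (19) holds.

*Step 2: the operator.* Let $\xi(s)\in L^2(\mathbb R)$ be the function $r\mapsto(2/\pi)^{1/4}e^{-(r-s)^2}$, and put $\zeta=\xi''+\xi$. Each derivative of the curve $\xi$ has constant norm. With $\tau=s-t$,
$$\langle\xi(s),\xi(t)\rangle=e^{-\tau^2/2},\qquad\langle\xi(s),\xi'(t)\rangle=\tau e^{-\tau^2/2},\qquad\langle\xi(s),\zeta(t)\rangle=\tau^2e^{-\tau^2/2}.$$
Differentiation also gives $\|\xi\|=\|\xi'\|=1$, $\|\xi''\|^2=3$ and $\|\zeta\|^2=2$, while $\xi(s)\perp\zeta(s)$.

Take $s_0>0$ with $s_0^2\ge\max\{1,4Q/\eta\}$. For $s\ge s_0$ define
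$$x(s)=s^\gamma\xi(s),\qquad y(s)=s^{\gamma-2}\big[\eta\,\xi(s)-Ps\,\xi'(s)+Q\,\zeta(s)\big].$$
Then $\langle x(s),y(s)\rangle=\eta s^{2\gamma-2}>0$, and
$$\langle x(s),y(t)\rangle+\langle x(t),y(s)\rangle=(st)^{\gamma-1}e^{-\tau^2/2}\Big[(\eta+Q\tau^2)\Big(2+\frac{\tau^2}{st}\Big)-P\tau^2\Big].$$
Use $s^{2\gamma-2}+t^{2\gamma-2}\ge2(st)^{\gamma-1}$ and $2e^{\tau^2/2}\ge2+\tau^2+\tau^4/4$. For $s,t\ge s_0$ we obtain
$$\begin{aligned}\langle x(s)-x(t),y(s)-y(t)\rangle&\ge(st)^{\gamma-1}e^{-\tau^2/2}\Big[(P-2Q)\tau^2+\eta\tau^2\Big(1-\frac1{st}\Big)+\tau^4\Big(\frac\eta4-\frac Q{st}\Big)\Big]\\&\ge(P-2Q)(st)^{\gamma-1}\tau^2e^{-\tau^2/2}.\end{aligned}\tag{20}$$
So the pairs $(x(s),y(s))$, together with $(0,0)$, form a monotone set. Lemma 2.3 provides a Lipschitz monotone $F$ with $F(0)=0$ and $F(x(s)+\eta y(s))=y(s)$.

*Step 3: the sequence.* Let
$$s_{k+1}=s_k+\frac{\beta P}{s_k},\qquad u^k=x(s_k)+\eta y(s_k).$$
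Write $s=s_k$, and let $\Delta x,\Delta y$ be the increments from $s_k$ to $s_{k+1}$. By Taylor's formula,
$$\Delta x=\beta s^{\gamma-2}\big[Ps\,\xi'+\gamma P\xi+\tfrac\beta2P^2\xi''+O(1/s)\big],\qquad\Delta y=\beta s^{\gamma-2}\big[-P^2\xi''+O(1/s)\big].$$
Here $d=\Delta y$ and $\Lambda=\Delta x+(1+\eta)\Delta y+\beta y(s)$. The terms in $\xi'$ cancel. Substituting $\xi''=\zeta-\xi$, we find
$$\Lambda=\beta s^{\gamma-2}\Big[\big(\gamma P+(\omega+\eta)P^2+\eta\big)\xi+\big(Q-(\omega+\eta)P^2\big)\zeta+O(1/s)\Big].$$
Moreover, by (20),
$$m\ge\langle\Delta x,\Delta y\rangle\ge\beta^2s^{2\gamma-4}\big[(P-2Q)P^2+O(1/s)\big].$$

Divide (4) by $\beta^2s^{2\gamma-4}$ and let $s\to\infty$. Its left side tends to the left side of (19). The lower limit of its right side is at least the right side of (19). Hence (4) holds for every $k$ if $s_0$ is large enough.

Finally, $s_k^2\asymp k+1$, $\|u^k\|\asymp s_k^\gamma$ and $\|F(u^k)\|\asymp s_k^{\gamma-1}$. □

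We can now answer the question of the introduction. For fixed $\beta$, let $a^*(p,q)$ be the infimum of the numbers $\gamma$ such that $\|g(u^k,\alpha_k)\|^2=O(k^{\gamma-1})$ for every run of Algorithm 3.1, on every problem satisfying the assumptions of Section 2.

**Theorem 5.4.** *Let $c=2\varrho/(2-\beta)\in(0,1)$, and let $a_0$ be given by (5).*

*(i) $a^*(\varrho^2,0)=a_0$.*

*(ii) If $c\ge4/5$, then $a^*(\varrho^2,\varrho)=a_0$.*

*(iii) If $c<4/5$, then*
$$a_0<\frac{c/2}{1+\sqrt{1+2c-\frac72c^2}}\le a^*(\varrho^2,\varrho)\le\frac{c/2}{1+\sqrt{1-c^2}}.\tag{21}$$

*In particular, as $c\to0$, $a^*(\varrho^2,0)=c^2/4+O(c^4)$ and $a^*(\varrho^2,\varrho)=c/4+O(c^2)$.*

**Proof:** For $p=\varrho^2$ we have $\sigma_\pm=\omega(1\pm\sqrt{1-c^2})$, so $\sigma_-/\sigma_+=a_0$. For $q=\varrho=c\omega$, the condition $q\le2\sigma_-$ reads $\sqrt{1-c^2}\le1-c/2$, that is, $c\ge4/5$. Theorems 4.2 and 5.1 now give (i) and (ii).

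Let $c<4/5$. Then $\sigma=c\omega/2$ and $\Omega=\omega^2(1+2c-\frac72c^2)$, so the two fractions in (21) are $a_1$ and $a$. Since $a_1\le a<1/4$, Theorems 5.3 and 4.2 give the last two inequalities.

For the first, put $\delta=\sigma-\sigma_->0$. Then $\Omega\le\kappa^2+4\kappa\delta\le(\kappa+2\delta)^2$. As $\sigma_-/\sigma_+<1/2$,
$$a_1\ge\frac{\sigma_-+\delta}{\sigma_++2\delta}>\frac{\sigma_-}{\sigma_+}=a_0.$$
The expansions follow from (5) and (21). □

Table 1 evaluates these formulas.

**Table 1:** The loss $a^*$ in the exponent of the squared residual, rounded to four decimals.

| $c$ | Criterion of [11] | Criterion of [5], lower bound | Criterion of [5], upper bound |
|---|---|---|---|
| 0.1 | 0.0025 | 0.0240 | 0.0251 |
| 0.2 | 0.0102 | 0.0471 | 0.0505 |
| 0.4 | 0.0436 | 0.0946 | 0.1044 |
| 0.6 | 0.1111 | 0.1523 | 0.1667 |
| 0.8 | 0.2500 | 0.2500 | 0.2500 |
| 0.9 | 0.3929 | 0.3929 | 0.3929 |

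## 6. Conclusions

On solvable $h$-monotone problems, the constant-tolerance criteria of [5, 8, 11] guarantee a dimension-free polynomial decay of the residual, with a worst-case exponent strictly worse than for exact steps. Adding the tolerance of [8] to that of [11] causes no further loss precisely when $\varrho\ge\frac25(2-\beta)$. For $\beta=1.5$ and $\varrho=0.2$, reaching residual $\epsilon$ takes order $\epsilon^{-8/3}$ iterations in the worst case, against $O(\epsilon^{-2})$ for exact steps. This already occurs for linear equations in dimension $O(\log^2(1/\epsilon))$. The exact exponent for $\varrho<\frac25(2-\beta)$ lies in the interval given by (21) and remains open.
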